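# An Optimal Separation between RedEx and Fixed Representation Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

RedEx, introduced by Daniely, Schain and Yehudai, is a deep architecture trained one layer at a time by semi-definite programs. They separated it from fixed representation methods by a quasi-polynomial factor using vector-valued labels, and asked for a stronger separation with one-dimensional labels. We give one of the largest possible size. On a problem with bounded scalar labels and uniform inputs in $\{\pm1\}^d$, their unmodified algorithm is accurate at every input. It uses polynomially many examples, polynomially bounded weights, and $O(\log d)$ layers with two directions in each hidden extractor. Every fixed representation needs $\Omega(2^d)$ features to improve noticeably on the zero predictor, whereas $2^d$ features express every function. We also show that, when its last layer may have large weights, RedEx learns every even function of a signed sum of coordinates with a non-negligible quadratic component.

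## 1 Introduction

Kernel methods owe their optimization guarantees to convexity, and pay for them by committing to a representation before seeing any labels. Daniely, Schain and Yehudai [2024], henceforth DSY, showed that convex training does not force this commitment. Each layer of their Reduced Expander Extractor (RedEx) selects directions by solving a convex program, and passes on their pairwise products.

Their separation theorem concerns $1+k/2$ Kravchuk polynomials of a hidden sum of $k=\Theta(\sqrt{\log d}/(\log\log d)^2)$ coordinates. RedEx learns this vector-valued function from polynomially many examples, with a fresh sample for each layer. Fixed representations have complexity $d^{\Omega(k)}$. This gap is smaller than $\exp((\log d)^{3/2})$, and the labels themselves supply the intermediate features that the layers must compute. DSY close by asking for stronger separations, in particular for a one-dimensional output. We take up the quantitative form of their question:

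> *With one scalar label per example, how far can layerwise convex training get ahead of every fixed representation?*

On $\{\pm1\}^d$ the gap cannot exceed $2^d$, the dimension of the space of all functions. We show that RedEx reaches this limit, up to its own polynomial cost. Our contributions are the following.

1. We give a problem with scalar labels, which may be binary, that RedEx solves in the uniform norm (Theorem 4.1). The sample size and all parameters are polynomial, and one sample serves all layers.
2. On this problem, fixed representations need $\Omega(2^d)$ features, kernel methods need $\Omega(2^d)$ examples, and norm-bounded predictors need norm $\Omega(2^{d/2})$ (Theorem 4.2). The feature and norm bounds are the largest possible for any bounded targets on the cube.
3. Allowing large weights in the last layer, we prove a guarantee for general even link functions (Theorem 5.1). It covers a scalar version of the DSY problem for all even $4\le k\le d$. Applied coordinate by coordinate, it covers their original problem for $k=O(\log d)$.

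### 1.1 Related Works

**Layerwise training of quadratic networks.** The closest work is DSY, whose algorithm we analyze. We know of no later improvement of their separation for RedEx. Earlier, Livni et al. [2013] built polynomial bases on a sample layer by layer, and Livni et al. [2014] gave efficient training algorithms for shallow polynomial networks. Under strong regularization a RedEx layer thresholds the spectrum of a label-weighted covariance matrix. Layerwise spectral methods of this kind are studied by Tabanelli et al. [2026] and Dandi et al. [2026].

**Limitations of fixed representations.** Lower bounds from orthogonal families are standard [Ben-David et al., 2002; Forster, 2002; Kamath et al., 2020; Hsu, 2021]. We apply that argument to the shifts of a classical bent function [Rothaus, 1976; Savický, 1994]. Our contribution is the upper bound for RedEx.

**Separations for other learners.** Super-polynomial and exponential separations are known for other models and training rules [Daniely and Malach, 2020; Allen-Zhu and Li, 2020; Malach et al., 2021; Abbe et al., 2021]. Recent work treats residual networks with a hierarchy of labels [Daniely, 2026], hierarchical staircase functions [Ren et al., 2026], and distribution-free separations [Barzilai, 2026]. These results do not concern the RedEx program. From Daniely and Malach, and from Malach et al., we take the idea of slightly perturbing a hard problem so that it leaks its hidden parameter. Doubling a frequency at each layer is familiar from depth separations [Telgarsky, 2016]. Here the doubling has to be found by training.

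## 2 Notations and Settings

The input $\mathbf x$ is uniform on $\{\pm1\}^d$, the label $y$ is real, and the loss is the square loss. We write $\hat{\mathbb E}$ for the average over a sample of $m$ i.i.d. examples, and $\|f\|_2^2=\mathbb E f(\mathbf x)^2$. The Frobenius and trace norms are $\|\cdot\|_{\rm fr}$ and $\|\cdot\|_{\rm Tr}$. For symmetric $A$ we let $|A|=(A^2)^{1/2}$. Asymptotic notation hides absolute constants only.

For $\mathbf u\in\mathbb R^2$ we identify $\mathbf u^{\otimes2}=\mathbf u\mathbf u^\top$ isometrically with
$$\phi(\mathbf u)=(u_1^2,\;u_2^2,\;\sqrt2u_1u_2).$$

## 3 RedEx with a One-Dimensional Output

The following is Algorithm 1 of DSY for scalar labels, with each layer trained by their Algorithm 2.

> **Algorithm 1: Layerwise RedEx.** The parameters are a depth $L$, a constant $c$, widths $M_t$ and regularization parameters $\lambda_t>0$.
>
> 1. Set $\Psi_0(\mathbf x)=(c,\mathbf x)$.
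> 2. For $t=1,\dots,L$, let the symmetric matrices $(A_t,R_t)$ minimize
> $$\hat{\mathbb E}(\Psi_{t-1}^\top A\Psi_{t-1}-y)^2+\lambda_t(\|R\|_{\rm fr}^2+\|A\|_{\rm fr}^2)$$
> subject to $-R\preceq A\preceq R$ and ${\rm Tr}(R)\le M_t$. Take a compact orthogonal diagonalization $R_t=U^\top DU$. Define the *extractor* $V_t=\sqrt DU$, and set $\Psi_t=(V_t\Psi_{t-1})^{\otimes2}$.
> 3. Output $h=\Psi_{L-1}^\top A_L\Psi_{L-1}$.

We use two observations throughout. First, in an eigenbasis of $A$ the constraints give $R_{ii}\ge|A_{ii}|$. Hence $R_t=|A_t|$, and $A_t$ is the unique solution of
$$\min_{\|A\|_{\rm Tr}\le M_t}\ \hat{\mathbb E}(\Psi_{t-1}^\top A\Psi_{t-1}-y)^2+2\lambda_t\|A\|_{\rm fr}^2.\tag{1}$$
Second, compressing $A$ to the span of the features preserves the predictions and increases neither norm. So $A_t$ is supported on that span, and the algorithm is unaffected by linear isometries of the features. In particular, we may multiply $V_t$ on the left by any orthogonal matrix.

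A strongly regularized layer keeps the dominant eigenvectors of $\hat{\mathbb E}[y\Psi\Psi^\top]$. We need this statement with an exact rank and an error bound.

**Definition 3.1.** Let $G$ be symmetric and $0<\gamma\le\tau$. The pair $(G,\tau)$ is *$\gamma$-separated* if two eigenvalues $e_1,e_2$ of $G$ have absolute value at least $\tau+\gamma$, and all others have absolute value at most $\tau-\gamma$. Its *factor* $W^*$ has rows $\sqrt{|e_j|-\tau}\,\mathbf v_j^\top$ for $j=1,2$, where $\mathbf v_1,\mathbf v_2$ are corresponding orthonormal eigenvectors.

**Lemma 3.2.** *Let $(G,\tau)$ be $\gamma$-separated with factor $W^*$. Let $T=\|W^*\|_{\rm fr}^2$ and $\rho,\nu,\sigma>0$. Suppose a layer receives the features $\rho\psi(\mathbf x)$, where $\|\psi\|\le K$, and uses*
$$M=\sigma T/\rho^2,\qquad\lambda=\nu\rho^4/(2\sigma).\tag{2}$$
*Suppose also that*
$$\xi:=\big\|\nu^{-1}\hat{\mathbb E}[y\psi\psi^\top]-G\big\|_{\rm fr}+\sigma TK^4/\nu\le\gamma/4.$$
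*Then the extractor has exactly two rows. Up to an orthogonal transformation, it maps $\rho\psi$ to $\sqrt\sigma\,W\psi$, where $\|W-W^*\|_{\rm fr}\le2\xi/\sqrt\gamma$.*

The lemma is deterministic, so $\psi$ may depend on the sample. It is proved in Appendix A.

## 4 Layerwise RedEx Attains the Largest Gap from Kernel Methods

Let $d$ be even and $0<\epsilon\le1/2$. Let $N=2^L$ be the least power of two with $N\ge d^2/\epsilon^2$, and put $\eta=\pi/(4N)$. For even integers $s$ define
$$b(s)=\cos\frac{\pi s}4+\sin\frac{\pi s}4\in\{\pm1\},\qquad
\chi(s)=\begin{cases}(1+10\eta^2)\frac d{d+2}&s=0,\\-\frac12&s=\pm2,\\0&\text{otherwise.}\end{cases}$$
Set $g=(1-\epsilon)b+\epsilon\chi$. Since $|\chi|\le1$, we have $|g|\le1$ and $|g-b|\le2\epsilon$. For an unknown $\mathbf w\in\{\pm1\}^d$, write
$$b_{\mathbf w}(\mathbf x)=b(\langle\mathbf w,\mathbf x\rangle),\qquad f_{\mathbf w}(\mathbf x)=g(\langle\mathbf w,\mathbf x\rangle).$$
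We allow any labels $y\in[-1,1]$ with $\mathbb E[y\mid\mathbf x]=f_{\mathbf w}(\mathbf x)$. One example is noiseless regression. Another is binary classification, with $b_{\mathbf w}(\mathbf x)$ flipped with a prescribed input-dependent probability of at most $\epsilon$.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for even $d\ge C$ and $2^{-d/C}\le\epsilon\le1/2$. There are parameters $c,M_t,\lambda_t\in[N^{-C},N^C]$, depending only on $d$ and $\epsilon$, with this property. For every $\mathbf w$, run Algorithm 1 with $L=\log_2N$ layers on one sample of size $m\ge N^C\log(2/\delta)$. Then, with probability at least $1-\delta$, each of $V_1,\dots,V_{L-1}$ has two rows and*
$$\max_{\mathbf x\in\{\pm1\}^d}|h(\mathbf x)-f_{\mathbf w}(\mathbf x)|\le C\epsilon.$$
*In particular, if $\epsilon<1/(C+2)$, then ${\rm sign}(h)=b_{\mathbf w}$ on the whole cube.*

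All the programs have polynomial size. The proof also applies if each of the first $L-1$ programs is replaced by one projected gradient step from zero, and the last is solved to additive accuracy $\epsilon^2$. Training therefore takes polynomial time.

Fixed representations of size $o(2^d)$ do essentially no better on this problem than predicting zero.

**Theorem 4.2.** *Let $\mathbf w$ be uniform, and let $\mathcal H$ be a possibly random class of functions that is independent of $\mathbf w$. Put $\mathcal E=\mathbb E\inf_{h\in\mathcal H}\|h-f_{\mathbf w}\|_2^2$.*

1. *If $\mathcal H$ is a linear space of dimension at most $n$, then $\mathcal E\ge1-4\epsilon-n2^{-d}$.*
2. *If $\mathcal H=\{\langle\mathbf v,\Psi(\cdot)\rangle:\|\mathbf v\|\le K_2\}$ for a Hilbert space embedding with $\|\Psi\|\le K_1$, then $\mathcal E\ge1-4\epsilon-2K_1K_22^{-d/2}$.*

The proof is in Appendix C. Item 1 includes every kernel method whose output lies in the span of the kernel functions at $n$ training inputs, since those inputs are independent of $\mathbf w$.

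For example, take $\epsilon=1/d$. RedEx has squared error $O(d^{-2})$ with polynomial resources, while a fixed representation needs $(1-o(1))2^d$ features to have error $o(1)$. This is optimal including the leading constant. Indeed, the indicators of the $2^d$ points express every function bounded by $1$, and they do so with $K_1K_2\le2^{d/2}$.

The trained network is also close to minimal. If a hidden extractor had one row, then $h$ would be a multiple of an even power and could not change sign. Moreover, $h$ has degree at most $2^L$ and $b_{\mathbf w}$ has a flat Fourier spectrum, so depth $\log_2d-O(1)$ is necessary.

### 4.1 On the proof of Theorem 4.1

The proof is in Appendix B. Write $s=\langle\mathbf w,\mathbf x\rangle$. Up to scaling, layer $t$ extracts the real and imaginary parts of $(1+i\eta s)^{2^{t-1}}$. Each layer thus doubles a frequency, until the last layer can express $b$.

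The hidden layers are almost uncorrelated with $b$, so they respond only to $\chi$, which acts nearly as a second difference at $s=0$. Each hidden layer after the first has three available directions. It keeps the two that double the frequency provided its inputs have a particular relative scale. We choose each width so that the outputs have the relative scale needed by the next layer.

The main difficulty is stability. The signal carried by $\chi$ is polynomially small, so a direct perturbation bound loses a polynomial factor at each of logarithmically many layers. We instead measure errors in a norm that controls growth on the complex plane. In this norm, the effect of an error is as small as the signal it perturbs, and each layer loses only a constant factor.

## 5 Extensions and Discussion

### 5.1 General Link Functions

The target in Theorem 4.1 is specially designed, and it depends on the desired accuracy. Both restrictions can be removed if we allow a large norm in the last layer and clip the prediction. Let $[h]$ denote $h$ clipped to $[1,2]$.

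**Theorem 5.1.** *Let $\mathbf w\in\{0,\pm1\}^d$ have $k\ge2$ nonzero entries, and let $s=\langle\mathbf w,\mathbf x\rangle$. Suppose that $y\in[1,2]$, that $\mathbb E[y\mid\mathbf x]=g(s)$ for an arbitrary even function $g$, and that*
$$\Gamma:=\mathbb E[y(s^2/k-1)]>0.$$
*Let $0<\epsilon\le1/2$, $L=\lceil\log_2(k/\epsilon)\rceil$ and $m\ge(d/(\Gamma\epsilon))^C\log(2/\delta)$, where $C$ is an absolute constant. There are parameters, depending only on $d,k,\epsilon,m,\Gamma$ and $\mathbb Ey$, for which Algorithm 1 satisfies*
$$\mathbb E([h](\mathbf x)-g(s))^2=O(\epsilon)$$
*with probability at least $1-\delta$. Every extractor has $O(k/\epsilon)$ rows, and the logarithms of the parameters are polynomially bounded in $k/\epsilon$ and $\log(dm/\Gamma)$.*

Here $M_L$ may be exponentially large, although the network has polynomial size. If $\Gamma<0$, the theorem applies to the labels $3-y$.

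To compare with DSY, let $k$ be even, $|\mathcal I|=k$ and $s=\sum_{i\in\mathcal I}x_i$. The orthonormal Kravchuk polynomials are
$$\mathcal K_j(s)=\binom kj^{-1/2}\sum_{S\subseteq\mathcal I,\,|S|=j}\ \prod_{i\in S}x_i.$$
The DSY target is $(\mathcal K_0,\mathcal K_2,\dots,\mathcal K_k)$.

**Corollary 5.2.** *Let $4\le k\le d$ be even. After affine rescaling of the labels, and with clipped predictions, RedEx achieves squared error $\epsilon$ with probability $1-\delta$:*

1. *on the scalar target $\mathcal K_2+\mathcal K_k$, from ${\rm poly}(d/\epsilon)\log(2/\delta)$ examples;*
2. *on the DSY target, using $k/2$ scalar runs and ${\rm poly}(2^kd/\epsilon)\log(2/\delta)$ examples.*

*In both cases, a fixed representation with $n$ features has squared error at least $1-n/\binom dk$ on average over $\mathcal I$.*

Both results are proved in Appendix D.

### 5.2 Conclusions and Future Work

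A single scalar label can direct logarithmically many RedEx layers, and the resulting advantage over fixed representations is as large as the cube permits. We have not optimized the exponent $C$ in Theorem 4.1, and its widths are carefully tuned. It would be useful to know whether a simple data-driven rule can choose them. We also leave open whether Theorem 5.1 holds with a polynomially bounded last layer.

## A Proofs from Section 3

*Proof of Lemma 3.2.* Substitute $A=\sigma\rho^{-2}B$ in (1), drop the constant term, and divide by $\sigma\nu$. With $\hat G=\nu^{-1}\hat{\mathbb E}[y\psi\psi^\top]$, the program becomes
$$\min_{\|B\|_{\rm Tr}\le T}\ \|B\|_{\rm fr}^2-2\langle\hat G,B\rangle+\frac\sigma\nu\hat{\mathbb E}(\psi^\top B\psi)^2.$$
Let $\Pi$ be the Frobenius projection onto the feasible set. The first-order optimality condition says that $B=\Pi(G')$, where
$$G'=\hat G-\frac\sigma\nu\hat{\mathbb E}[(\psi^\top B\psi)\psi\psi^\top].$$
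Since $|\psi^\top B\psi|\le TK^2$, we have $\|G'-G\|_{\rm fr}\le\xi$.

Outside the ball, $\Pi$ replaces each eigenvalue $e$ by ${\rm sign}(e)(|e|-\tau')_+$, with $\tau'$ chosen to make the trace norm $T$. For $B^*=\Pi(G)$ this threshold is $\tau$, so $|B^*|=W^{*\top}W^*$. By Weyl's inequality, each singular value moves by at most $\xi$ from $G$ to $G'$. Let $\tau'$ be $\tau$ plus the average change of the top two. As $\xi\le\gamma/4$, exactly two singular values of $G'$ exceed $\tau'>0$, and their excesses sum to $T$. Thus $\tau'$ is the threshold for $G'$, and $B$ has rank two.

Splitting into positive and negative parts gives $\langle|B|,|B^*|\rangle\ge\langle B,B^*\rangle$. Since $\Pi$ is nonexpansive,
$$\big\||B|-|B^*|\big\|_{\rm fr}\le\|B-B^*\|_{\rm fr}\le\xi.$$
Write $|B|=W^\top W$, where $W$ has two rows. Lemma 5.4 of Tu et al. [2016] states that
$$\min_{O^\top O=I}\|OW-W^*\|_{\rm fr}^2\le\frac{\|W^\top W-W^{*\top}W^*\|_{\rm fr}^2}{2(\sqrt2-1)\,s_2(W^*)^2},$$
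where $s_2$ is the second singular value. Here $s_2(W^*)^2\ge\gamma$, which gives the claimed bound. The extractor is $\sqrt\sigma\rho^{-1}W$, up to an orthogonal transformation. ∎

One projected gradient step on (1), from zero and with step size $1/(4\lambda)$, gives $B=\Pi(\hat G)$. The same proof applies with $G'=\hat G$.

## B Proof of Theorem 4.1

Throughout, $d$ exceeds a large absolute constant and $s=\langle\mathbf w,\mathbf x\rangle$. Let $\mu=\Pr[s=2]=\Theta(d^{-1/2})$. Since $\mu=\frac d{d+2}\Pr[s=0]$, every function $F$ satisfies
$$\mathbb E[\chi(s)F(s)]=\mu\,\Lambda F,\qquad\Lambda F:=(1+10\eta^2)F(0)-\tfrac12(F(2)+F(-2)).\tag{3}$$
Also $e^{i\pi s/4}=2^{-d/2}\prod_j(1+iw_jx_j)$. Adding real and imaginary parts gives the Fourier coefficients
$$\widehat{b_{\mathbf w}}(S)=\pm2^{-d/2}\prod_{j\in S}w_j,\tag{4}$$
where the sign depends only on $|S|$.

For a polynomial $F$ in one variable, possibly vector or matrix valued, define
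$$\|F\|_{(\omega)}=\max\Big\{\sup_{z\in\mathbb C}e^{-\omega|z|}\|F(z)\|,\ \max_{z\in[-d,d]}\|F(z)\|\Big\},$$
using the Euclidean or Frobenius norm on values. These norms satisfy
$$\|FF'\|_{(\omega+\omega')}\le\|F\|_{(\omega)}\|F'\|_{(\omega')}\tag{5}$$
for any two polynomials $F,F'$.

**Lemma B.1.** *For $\eta\le\omega\le\pi/8$ and every polynomial $F$,*
$$\|\Lambda F\|=O(\omega^2)\|F\|_{(\omega)},\qquad\|\mathbb E[b(s)F(s)]\|=O(0.9^{d/2})\|F\|_{(\omega)}.$$

*Proof.* Let $F=\sum_jF_jz^j$ with $\|F\|_{(\omega)}=1$. Then $\|F_0\|\le1$. Cauchy's estimate on $|z|=j/\omega$ gives $\|F_j\|\le(e\omega/j)^j$ for $j\ge1$. Hence
$$\|\Lambda F\|\le10\eta^2+\sum_{j\ge2}(2e\omega/j)^j=O(\omega^2).$$

For the second bound, use $\mathbb Ee^{i\zeta s}=\cos^d\zeta$. On the circle $|\zeta-\pi/4|=0.4$, write $\zeta=\pi/4+(u+iv)/2$ with $u^2+v^2=0.64$. As $\cosh v\le1+0.6v^2$ for $|v|\le0.8$,
$$|\cos\zeta|^2=\tfrac12(\cosh v-\sin u)\le\tfrac12\big(1+0.6(0.64-u^2)+|u|\big)\le0.9.$$
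Cauchy's estimate at $\pi/4$ gives $|\mathbb E[s^je^{i\pi s/4}]|\le j!\,0.4^{-j}\,0.9^{d/2}$. Using $j!\le e\sqrt j(j/e)^j$, we get
$$\|\mathbb E[b(s)F(s)]\|\le\sqrt2\cdot0.9^{d/2}\Big(1+e\sum_{j\ge1}\sqrt j\,(\omega/0.4)^j\Big).$$
The sum is $O(1)$ because $\pi/8<0.4$. ∎

### B.1 The ideal features

Define real polynomials $X_n,Y_n$ by $X_n(s)\pm iY_n(s)=(1\pm i\eta s)^n$. Write $1+2i\eta=re^{i\theta}$ and $n_t=2^{t-1}$. For $1\le t\le L-2$ put
$$p_t=\cos(2n_t\theta),\qquad\beta_t=\frac{(1+10\eta^2)r^{-4n_t}-1}{1-p_t},\qquad q_t=\sqrt{1+\frac{2(1+\beta_t)}{p_t}}.$$
Since $2n_t\theta\le\pi n_t/N$, we have $p_t\ge\cos(\pi/8)>0.92$. For $t\le L-3$ we have $p_t\ge\cos(\pi/16)>0.98$.

With $n=n_t$, the numerator of $\beta_t$ is $(10-8n)\eta^2+O(n^2\eta^4)$. Its denominator is $8n^2\eta^2(1+O(n^2\eta^2))$, and is $\Theta(n^2\eta^2)$. Therefore
$$\beta_t=\frac{5-4n}{4n^2}+O(1/N).$$
The main term is $1/4$ for $n=1$, and lies in $[-3/16,0]$ for $n=2,4,8,\dots$. Thus $q_1^2=3.5+o(1)$, and $2.625-o(1)\le q_t^2\le3.2$ for $t\ge2$. For large $d$, it follows that
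$$1.62\le q_t\le1.88\qquad(1\le t\le L-2).\tag{6}$$

One more number $q_{L-1}=\Theta(1)$ is chosen in the next lemma. The *ideal features* are
$$\mathbf u_t^*=(X_{n_t},\sqrt{q_t}\,Y_{n_t}),\qquad1\le t\le L-1.$$
For complex $z$ we have $|1\pm i\eta z|^n\le e^{n\eta|z|}$. For real $|z|\le d$ and $n\le N$ we have $|1\pm i\eta z|^n\le e^{N\eta^2d^2/2}\le2$. Hence
$$\|\mathbf u_t^*\|_{(n_t\eta)}=O(1).\tag{7}$$

Write $Q(\mathbf u)=\phi(\mathbf u)\phi(\mathbf u)^\top$.

**Lemma B.2.** *For $1\le t\le L-2$ there are $\nu_{t+1}=\Theta(\epsilon\mu n_t^2\eta^2)$ and $\tau_{t+1}$ with the following property. For*
$$G_{t+1}=\epsilon\mu\,\Lambda Q(\mathbf u_t^*)/\nu_{t+1},$$
*the pair $(G_{t+1},\tau_{t+1})$ is $\Omega(1)$-separated, and has a factor satisfying $\|W_{t+1}^*\|_{\rm fr}=\Theta(1)$ and $W_{t+1}^*\phi(\mathbf u_t^*)=\mathbf u_{t+1}^*$.*

*Proof.* Drop the index $t$, and write $X=X_n$ and $Y=Y_n$. At $s=0$ we have $(X,Y)=(1,0)$. At $s=\pm2$ we have $X^2=r^{2n}(1+p)/2$ and $Y^2=r^{2n}(1-p)/2$. So the functional $\bar\Lambda=\Lambda/(r^{4n}(1-p))$ satisfies
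$$\bar\Lambda X^4=\beta+\frac{3+p}4,\qquad\bar\Lambda(X^2Y^2)=-\frac{1+p}4,\qquad\bar\Lambda Y^4=-\frac{1-p}4.$$
It vanishes on the odd functions $X^3Y$ and $XY^3$. Now $\phi(\mathbf u^*)=(X^2,qY^2,\sqrt{2q}XY)$ and $\beta=p(q^2-1)/2-1$. Therefore
$$\bar\Lambda Q(\mathbf u^*)=\frac14\begin{pmatrix}2pq^2-1-p&-q(1+p)&0\\-q(1+p)&-q^2(1-p)&0\\0&0&-2q(1+p)\end{pmatrix}.$$
The vectors $(q,-1,0)$, $(0,0,1)$ and $(1,q,0)$ are eigenvectors, with respective eigenvalues
$$e_1=\frac{pq^2}2,\qquad e_2=-\frac{q(1+p)}2,\qquad e_3=-\frac{1+p+(1-p)q^2}4.$$
Note that $|e_2|>e_1$, because $q<2$.

Recall that $X^2-Y^2=X_{2n}$ and $2XY=Y_{2n}$. Thus, for any threshold $|e_3|<\tau<e_1$, the factor maps $\phi(\mathbf u^*)$ to $\sqrt\kappa\,(X_{2n},\sqrt{q'}\,Y_{2n})$, where
$$\kappa=\frac{(e_1-\tau)q^2}{1+q^2},\qquad q'=\frac{1+q^2}{2q}\cdot\frac{|e_2|-\tau}{e_1-\tau}.\tag{8}$$

Suppose first that $t\le L-3$. We need $q'=q_{t+1}$. Define
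$$J_1=|e_2|-e_1=\tfrac q2(1+p-pq),\qquad J_2=\frac{2q\,q_{t+1}}{1+q^2}-1,$$
$$J_3=e_1-|e_3|=\tfrac14\big((3p-1)q^2-1-p\big).$$
By (8), the required threshold is $\tau=e_1-J_1/J_2$. We check that it lies well inside $(|e_3|,e_1)$.

On the range given by (6) and $0.98\le p\le1$, the quantity $J_1$ decreases in $p$ and $q$, and $J_3$ increases in both. The quantity $J_2$ decreases in $q$ and increases in $q_{t+1}$. Evaluating at endpoints gives:

| Range of $q$ | $J_1\le$ | $J_2\ge$ | $J_3\ge$ |
|---|---|---|---|
| $[1.62,1.68]$ | $0.318$ | $0.424$ | $0.777$ |
| $[1.68,1.88]$ | $0.281$ | $0.343$ | $0.873$ |

In both cases $\tau-|e_3|=J_3-J_1/J_2\ge0.02$. Also $J_1\ge0.11$ and $J_2\le0.88$, so $e_1-\tau\ge0.1$.

Suppose next that $t=L-2$. Then $p\ge0.92$ gives $e_1\ge1.2$ and $|e_3|\le0.6$. Take $\tau=1$, and define $q_{L-1}=q'=\Theta(1)$.

In either case the pair is $0.02$-separated and $\kappa=\Theta(1)$. Dividing the matrix and the threshold by $\kappa$ divides the factor by $\sqrt\kappa$. The lemma follows with $\tau_{t+1}=\tau/\kappa$ and $\nu_{t+1}=\epsilon\mu r^{4n}(1-p)\kappa$, since $r^{4n}=\Theta(1)$. ∎

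### B.2 First layer

By (6), there is $a\in[0.4,0.5]$ with $a(5a-1)=1/q_1$. Set $c=\sqrt{a/d}/\eta$ and $\psi=\Psi_0/c=(1,\mathbf x/c)$. Then $c\ge1$ and $\|\psi\|^2\le2$. Consider
$$G=\frac a{4\eta^2\mu}\mathbb E[\chi(s)\psi\psi^\top].$$
Since $\chi$ is even, the constant coordinate is an eigenvector. By (3), its eigenvalue is $5a/2\ge1$.

The variables $w_jx_j$ are exchangeable given $s$, so the remaining block is a combination of $I$ and $\mathbf w\mathbf w^\top$. Its eigenvalue on $\mathbf w$ is $-1$, because $\Lambda s^2=-4$. Its trace is $\frac52d^2\eta^2$. Hence its other eigenvalues equal $(1+\frac52d^2\eta^2)/(d-1)\in[0,1/4]$.

Thus $(G,1/2)$ is $1/4$-separated. With $\kappa=(5a-1)/2$, its factor maps $\psi$ to
$$\big(\sqrt\kappa,\ \eta s/\sqrt{2a}\big)=\sqrt\kappa\,\mathbf u_1^*(s).$$
Put $G_1=G/\kappa$, $\tau_1=1/(2\kappa)$ and $\nu_1=4\epsilon\mu\eta^2\kappa/a$. Then
$$\nu_1G_1=\epsilon\,\mathbb E[\chi(s)\psi\psi^\top],\qquad W_1^*\psi=\mathbf u_1^*(s).$$
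For large $d$, all of $\nu_1,\dots,\nu_{L-1}$ are at least $N^{-3}$.

We now fix the parameters. Let $\sigma=N^{-C_0}$, where the absolute constant $C_0\ge8$ is chosen in Section B.3. The constants in the error estimates below do not depend on $C_0$. Once it is fixed, a large enough $C$ in the theorem ensures that $0.9^{d/2}\le\sigma$, because $N\le2d^22^{2d/C}$. For $t<L$, define $M_t,\lambda_t$ by (2), with $\nu=\nu_t$ and $T=\|W_t^*\|_{\rm fr}^2$. Use $\rho=c$ for $t=1$ and $\rho=\sigma$ otherwise. These parameters do not depend on $\mathbf w$.

We condition on the event
$$\|(\hat{\mathbb E}-\mathbb E)[y\psi\psi^\top]\|_{\rm fr}\le\sigma,\qquad\sum_j\big|(\hat{\mathbb E}-\mathbb E)[y^l1_{s=j}]\big|\le\sigma\quad(l=0,1).\tag{9}$$
It holds if $O(d^2)$ averages of $[-1,1]$-valued variables are each within $\sigma/(d+1)$ of their means. By Hoeffding's inequality, $O(d^2\sigma^{-2}\log(d/\delta))$ examples give probability $1-\delta$. The rest of the proof is deterministic.

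By (4), $\|\mathbb E[b(s)\psi\psi^\top]\|_{\rm fr}\le(d+1)2^{-d/2}\le\sigma$. So Lemma 3.2 applies with $\xi=O(N^3\sigma)$. It gives $V_1\Psi_0=\sqrt\sigma\,\mathbf u_1$, where
$$\max_{\mathbf x}\|\mathbf u_1(\mathbf x)-\mathbf u_1^*(s)\|=O(N^3\sigma).\tag{10}$$

### B.3 Remaining layers and conclusion of the proof

We show by induction that Lemma 3.2 applies at every layer $t<L$. It then provides matrices $W_t$ with
$$V_t\Psi_{t-1}=\sqrt\sigma\,\mathbf u_t,\qquad\mathbf u_t=W_t\phi(\mathbf u_{t-1})\quad(t\ge2).$$
We also apply these learned matrices to the ideal first layer. Set $\tilde{\mathbf u}_1=\mathbf u_1^*$ and $\tilde{\mathbf u}_t=W_t\phi(\tilde{\mathbf u}_{t-1})$. These are polynomials in $s$ alone. Define
$$\Delta_t=\|\tilde{\mathbf u}_t-\mathbf u_t^*\|_{(n_t\eta)},\qquad\Delta_t'=\max_{\mathbf x}\|\mathbf u_t(\mathbf x)-\tilde{\mathbf u}_t(s)\|,$$
$$Z_t=\Delta_t+N^3(\Delta_t'+\sigma).$$

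**Lemma B.3.** *There are absolute constants $z_0>0$ and $K_0\ge1$ with the following property. If $t\le L-2$ and $Z_t\le z_0$, then Lemma 3.2 applies at layer $t+1$, and $Z_{t+1}\le K_0Z_t$.*

*Proof.* Take $z_0\le1$, and let $\omega=4n_t\eta\le\pi/8$. By (7), both $\mathbf u_t$ and $\tilde{\mathbf u}_t$ are $O(1)$ on the cube. The entries of $Q$ are quartic monomials with bounded coefficients, so (5) and (7) give
$$\|Q(\tilde{\mathbf u}_t)\|_{(\omega)}=O(1),\qquad\|Q(\tilde{\mathbf u}_t)-Q(\mathbf u_t^*)\|_{(\omega)}=O(\Delta_t).$$
With the learned matrices held fixed in population expectations, we obtain
$$\begin{aligned}
\hat{\mathbb E}[yQ(\mathbf u_t)]&=\hat{\mathbb E}[yQ(\tilde{\mathbf u}_t(s))]+O(\Delta_t')\\
&=\mathbb E[g(s)Q(\tilde{\mathbf u}_t(s))]+O(\Delta_t'+\sigma)\\
&=\epsilon\mu\,\Lambda Q(\tilde{\mathbf u}_t)+O(\Delta_t'+\sigma)\\
&=\epsilon\mu\,\Lambda Q(\mathbf u_t^*)+O(\epsilon\mu\omega^2\Delta_t+\Delta_t'+\sigma).
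\end{aligned}$$
The second line uses (9), which controls all bounded functions of $s$ simultaneously. The third uses (3) and the second bound of Lemma B.1. The fourth uses the first bound of that lemma.

Divide by $\nu_{t+1}$, which is $\Theta(\epsilon\mu\omega^2)$ and at least $N^{-3}$. This shows that $\xi=O(Z_t)$ in Lemma 3.2, applied to the features $\sigma\phi(\mathbf u_t)$ and the pair from Lemma B.2. For small enough $z_0$ the lemma applies, and $\|W_{t+1}-W_{t+1}^*\|_{\rm fr}=O(Z_t)$.

In particular $\|W_{t+1}\|_{\rm fr}=O(1)$, so $\Delta_{t+1}'=O(\Delta_t')$. Finally,
$$\tilde{\mathbf u}_{t+1}-\mathbf u_{t+1}^*=(W_{t+1}-W_{t+1}^*)\phi(\tilde{\mathbf u}_t)+W_{t+1}^*\big(\phi(\tilde{\mathbf u}_t)-\phi(\mathbf u_t^*)\big).$$
By (5), this gives $\Delta_{t+1}=O(Z_t)$. ∎

By (10), $Z_1=O(N^6\sigma)$. Choose $C_0=8+\log_2K_0$. Since $K_0^L=N^{\log_2K_0}$, induction gives $Z_t=O(N^{-2})\le z_0$ for all $t\le L-1$. In particular, every hidden extractor has two rows.

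It remains to train the last layer. Let
$$\bar{\mathbf u}(s)=\big(\cos(\pi s/16),\ \sqrt{q_{L-1}}\sin(\pi s/16)\big).$$
For $|s|\le d$ we have $(1+i\eta s)^{N/4}=e^{i\pi s/16}(1+O(d^2/N))$. Hence $\mathbf u_{L-1}(\mathbf x)=\bar{\mathbf u}(s)+O(\epsilon^2)$ on the cube.

By the quadruple-angle formulas, $b(s)=\langle B^*,Q(\bar{\mathbf u}(s))\rangle$ for a symmetric $B^*$ with $\|B^*\|_{\rm Tr}=\Theta(1)$. Set
$$M_L=\|B^*\|_{\rm Tr}/\sigma^2,\qquad\lambda_L=\epsilon^2\sigma^4,$$
and define $H(s)=\langle\sigma^2A_L,Q(\bar{\mathbf u}(s))\rangle$. Then $H=O(1)$, and $h(\mathbf x)=H(s)+O(\epsilon^2)$ on the cube. Comparing $A_L$ with $B^*/\sigma^2$ in (1) gives
$$\hat{\mathbb E}(H(s)-y)^2\le\hat{\mathbb E}(b(s)-y)^2+O(\epsilon^2).$$
Cancel the $y^2$ terms and apply (9). This yields
$$\mathbb E(H-g)^2\le\mathbb E(b-g)^2+O(\epsilon^2)=O(\epsilon^2),$$
and so $\mathbb E(H-b)^2=O(\epsilon^2)$.

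Both $H$ and $b$ have period $16$. The variable $(d-s)/2$ is binomial and equidistributes modulo $8$, so each even residue of $s$ modulo $16$ has probability $1/8+o(1)$. Thus $|H-b|=O(\epsilon)$ at every even integer, and $|h-f_{\mathbf w}|=O(\epsilon)$ at every input. Enlarging $C$ to cover the parameters and the sample size completes the proof. ∎

## C Proof of Theorem 4.2

By (4) and Parseval's identity,
$$\langle b_{\mathbf w},b_{\mathbf w'}\rangle=2^{-d}\prod_j(1+w_jw_j').$$
So the $2^d$ functions $b_{\mathbf w}$ form an orthonormal basis.

Condition on $\mathcal H$. Since $0\in\mathcal H$, we have ${\rm dist}(b_{\mathbf w},\mathcal H)\le1$. Together with $\|f_{\mathbf w}-b_{\mathbf w}\|_2\le2\epsilon$, this gives
$${\rm dist}^2(f_{\mathbf w},\mathcal H)\ge{\rm dist}^2(b_{\mathbf w},\mathcal H)-4\epsilon.$$

For item 1, the orthogonal projection $P$ onto $\mathcal H$ satisfies $\sum_{\mathbf w}\|Pb_{\mathbf w}\|_2^2={\rm Tr}(P)\le n$. The average of ${\rm dist}^2(b_{\mathbf w},\mathcal H)$ is therefore at least $1-n2^{-d}$.

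For item 2, every $h\in\mathcal H$ satisfies
$$\|h-b_{\mathbf w}\|_2^2\ge1-2K_2\|\mathbb E[b_{\mathbf w}\Psi]\|.$$
Moreover $\sum_{\mathbf w}\|\mathbb E[b_{\mathbf w}\Psi]\|^2=\mathbb E\|\Psi\|^2\le K_1^2$. Average over $\mathbf w$ and apply Cauchy–Schwarz. ∎

## D Proofs from Section 5

### D.1 Proof of Theorem 5.1

We follow the outline of DSY, in which the first layer finds the relevant directions and the others raise the degree. The additional facts we use are that the first extractor has rank exactly two, and that positive labels prevent the middle layers from discarding information. In this appendix $N=2^L\ge k/\epsilon$ and $\mathbf u_t=V_t\Psi_{t-1}$.

**First layer.** Let $\bar y=\mathbb Ey$. By Cauchy–Schwarz,
$$\Gamma=\mathbb E[(y-\tfrac32)(s^2/k-1)]\le1.$$
Set $c^2=1+\Gamma/\bar y$, so that $\|\Psi_0\|\le K:=\sqrt{d+2}$.

By evenness and exchangeability, $G=\mathbb E[y\Psi_0\Psi_0^\top]$ has eigenvalue $\bar y+\Gamma$ on the constant coordinate and on $\mathbf w$. Its other eigenvalues are $\bar y$ or $\bar y-\Gamma/(k-1)$, and they are nonnegative because $G\succeq0$. So $(G,\bar y+\Gamma/2)$ is $\Gamma/2$-separated, with $T=\Gamma$ and
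$$W^*\Psi_0=\sqrt{\Gamma/2}\,(c,s/\sqrt k).$$

Put $\xi_0=\Gamma\epsilon/(4NK)$ and $\sigma=\xi_0/(2K^4)$. Use Lemma 3.2 with $\rho=\nu=1$. Hoeffding's inequality gives $\xi\le\xi_0$ with probability $1-\delta/2$. On this event $\mathbf u_1\in\mathbb R^2$. Rescaling its coordinates by factors of at most $B_1=\sqrt{2/(\sigma\Gamma)}$ gives affine functions $X,Y$ with
$$|X-1|\le\epsilon/N,\qquad|Y-s/(2k)|\le\epsilon/N\tag{11}$$
on the cube. Every monomial of degree at most $N$ in $X,Y$ is therefore bounded by $2$.

For $t\ge2$, the coordinates of $\Psi_{t-1}$ are homogeneous polynomials of degree $2^{t-1}$ in $X,Y$. Hence $V_t$ has at most $2^{t-1}+1$ rows.

**Middle layers.** For $1<t<L$ take $M_t=1$ and $\lambda_t=2$. We have $\|\Psi_1\|\le M_1K^2\le1$. Suppose that $\|\Psi_{t-1}\|\le1$. The unconstrained minimizer $A$ of (1), with prediction $h_t$, satisfies
$$4A=\hat{\mathbb E}[(y-h_t)\Psi_{t-1}\Psi_{t-1}^\top].$$
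Comparison with $A=0$ gives $\hat{\mathbb E}(y-h_t)^2\le4$. Hence $\|A\|_{\rm Tr}\le1/2$, so $A=A_t$. It follows that $\|\Psi_t\|\le1/2$ and $|h_t|\le1/2$. As $y\ge1$,
$$A_t\succeq\tfrac18\hat{\mathbb E}[\Psi_{t-1}\Psi_{t-1}^\top].\tag{12}$$

Fix $0<\zeta\le6^{-L}$ and define $B_{t+1}=\sqrt{8m}\,B_t^4/\zeta$. We claim that, for $t\le L-1$, every monomial of degree $2^{t-1}$ in $X,Y$ agrees on the sample, to within $6^t\zeta$, with some $\langle\mathbf v,\mathbf u_t\rangle$ where $\|\mathbf v\|\le B_t$.

The case $t=1$ is immediate. Suppose the claim holds for some $t\le L-2$. Multiplying two approximations, we approximate any monomial of degree $2^t$ to within $5\cdot6^t\zeta$ by $\langle\mathbf v,\Psi_t\rangle$, with $\|\mathbf v\|\le B_t^2$. Split $\mathbf v=\mathbf v_++\mathbf v_-$ along the eigenspaces of $A_{t+1}$ with eigenvalues at least, and less than, $\vartheta=\zeta^2/(8mB_t^4)$. By (12), every sample point satisfies
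$$\langle\mathbf v_-,\Psi_t\rangle^2\le8m\,\mathbf v_-^\top A_{t+1}\mathbf v_-\le\zeta^2.$$
Since $V_{t+1}^\top V_{t+1}=A_{t+1}$, we also have $\langle\mathbf v_+,\Psi_t\rangle=\langle\mathbf v',\mathbf u_{t+1}\rangle$ for some $\|\mathbf v'\|\le B_t^2/\sqrt\vartheta=B_{t+1}$. This proves the claim.

**Last layer.** The possible values of $s/(2k)$ are spaced $1/k$ apart. So the map $s/(2k)\mapsto g(s)$ extends to a $k$-Lipschitz function from $[-1,1]$ to $[1,2]$. By Jackson's theorem, a polynomial $P$ of degree at most $N$ approximates it uniformly to within $O(k/N)=O(\epsilon)$. Expanding the bounded polynomial $P$ in Chebyshev polynomials shows that its monomial coefficients have absolute sum $2^{O(N)}$. By (11), $|Y/X|\le1$ and
$$X^NP(Y/X)=g(s)+O(\epsilon).$$

Each monomial on the left is a product of four monomials of degree $2^{L-2}$. By the claim, it agrees on the sample, to within $O(6^L\zeta)$, with a quadratic form in $\Psi_{L-1}$ of trace norm at most $B_{L-1}^4$.

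For a large absolute constant $C'$, choose
$$\zeta=2^{-C'N},\qquad M_L=2^{C'N}B_{L-1}^4,\qquad\lambda_L=\epsilon/M_L^2.$$
Since $\epsilon\ge1/N$, some feasible matrix predicts $g(s)+O(\epsilon)$ on the whole sample. Its regularization cost is at most $2\epsilon$. Clipping cannot increase the loss, so
$$\hat{\mathbb E}([h]-y)^2\le\hat{\mathbb E}(g(s)-y)^2+O(\epsilon).\tag{13}$$
The recursion for $B_t$ gives $\log M_L=O(N^2(N+\log(dm/\Gamma)))$.

**Generalization.** The output is a homogeneous polynomial of degree $N$ in two affine functions. It is thus described by $O(d+N)$ real parameters, in which it has degree $N+1$.

A class of sets defined by a Boolean combination of $O(1)$ polynomial inequalities, of degree at most $D\ge2$ in $p$ parameters, has VC dimension $O(p\log D)$ [Goldberg and Jerrum, 1995]. Hence the losses $([h]-y)^2\in[0,1]$ form a class of pseudo-dimension $v=O((d+N)\log N)$. For such a class, $O(\epsilon^{-2}(v\log(2/\epsilon)+\log(2/\delta)))$ examples give uniform convergence to within $\epsilon$ with probability $1-\delta/4$ [Anthony and Bartlett, 1999]. Hoeffding's inequality does the same for the right side of (13). Therefore, with total probability at least $1-\delta$,
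$$\mathbb E([h]-g(s))^2=\mathbb E([h]-y)^2-\mathbb E(g(s)-y)^2=O(\epsilon).\qquad∎$$

### D.2 Proof of Corollary 5.2

We have $s^2/k-1=\sqrt{2-2/k}\,\mathcal K_2(s)$ and $|\mathcal K_j|\le\binom kj^{1/2}$.

For item 1, use the labels $\frac32+(\mathcal K_2+\mathcal K_k)/(2k)\in[1,2]$. Their mean is $3/2$, and $\Gamma=\sqrt{2-2/k}/(2k)$. Apply Theorem 5.1 with accuracy a small multiple of $\epsilon/k^2$.

For item 2, use the labels $\frac32+2^{-k/2-2}(\mathcal K_2+\mathcal K_{2j})\in[1,2]$ for $1\le j\le k/2$. Each has $\Gamma=\Theta(2^{-k/2})$, with a value that does not depend on $\mathcal I$. Apply Theorem 5.1 with confidence parameter $\delta/k$ and accuracy a small multiple of $\epsilon2^{-k}/k$. The run $j=1$ estimates $\mathcal K_2$, and subtraction gives the other non-constant coordinates.

For the lower bounds, project the predictor, or its last coordinate, onto the Fourier characters of degree $k$. The targets become $\binom dk$ orthonormal parities, and neither distances nor dimension increase. The trace argument of Appendix C then gives average error at least $1-n/\binom dk$. ∎
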